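\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\zH}{z_{\mathrm{H}}}
\newcommand{\nuH}{\nu_{\mathrm{H}}}
\newcommand{\zIP}{z_{\mathrm{IP}}}
\newcommand{\vhis}{v^*_{\mathrm{his}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}

\title{Linear programming for weakly coupled POMDPs with noisy sensors:\\ beyond the square-root gap}
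\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the finite-horizon control of $M$ partially observed components that share resources. Cohen and Parmentier proposed a history-dependent policy for this problem, and compared it with an integer program in which the resource constraints hold only in expectation. The general guarantees known for policies built on such relaxations lose a term of order $\sqrt M$. Smaller losses are known when the relaxation is non-degenerate or has a unique solution. We show that observation noise can replace these hypotheses. If each component is read through a smooth noisy sensor of resolution $h$, re-solving a linear program gives a feasible policy whose value is within $O(1+h\sqrt M)$ of an upper bound on all history-dependent policies. The components may all be different. The constant does not depend on their transitions, their normalized rewards, the sizes of their spaces, or the capacities. With Gaussian noise, the total loss is bounded independently of $M$. The proof rests on a variance inequality for generic POMDPs, obtained by letting the decision maker slightly misread an observation. Examples show that the dependence on $M$ and $h$ is optimal, that the exponential dependence on the horizon is necessary, and that the loss-free inequality stated by Cohen and Parmentier does not hold in general.
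\end{abstract}

\section{Introduction}

Operators of fleets, stores or care services repeatedly divide scarce resources among $M$ components whose condition they cannot see. In each of $T$ periods, component $m$ sends a signal $o^m$ about its hidden state $s^m$. The operator selects one action $a^m$ per component within the available resources, collects the sum of the individual rewards, and the components move independently to new states. This is a \emph{weakly coupled partially observable Markov decision process} (POMDP) \cite{PG,CP}. We write $\vhis$ for the largest expected total reward of a history-dependent policy.

Predictive maintenance is a representative application. The hidden state is the wear of a machine, the signal is a numerical score computed from measurements, and a limited number of machines can be serviced per period. Such a score is noisy, but it is usually recorded with fine resolution. We will see that these two features together make the machines much easier to coordinate.

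The usual way to decouple the components is to impose the resource constraints only in expectation \cite{Haw,AM}. Cohen and Parmentier \cite{CP} do so with deterministic memoryless policies on each component, which gives an integer program of value $\zIP$. They solve it again in each period from the current beliefs, and obtain a feasible policy of value $\nu_{\mathrm{IP}}$. Their main guarantee \cite[Section 4.5]{CP} is
\begin{equation}\label{eq:CP}
\zIP\le \nu_{\mathrm{IP}}\le \vhis .
\end{equation}
This statement gives no bound on $\vhis-\nu_{\mathrm{IP}}$. Its first inequality also needs an error term, because a plan that respects the capacities on average need not respect them once the observations are known (see Theorem~\ref{th:lower}).

The size of this error has been studied for fully observed components, and the results apply to POMDPs by taking beliefs as states. The general order is $\sqrt M$ \cite{BS,BZ}. It drops to $O(1)$ when the relaxation is \emph{non-degenerate} \cite{ZF,GGY,BZ}, also with heterogeneous components \cite{Zha}. Yan, Wang and Ying \cite{YWY} report that degenerate instances are common, and exhibit one on which the relaxation and a large class of policies derived from it are both $\Theta(\sqrt M)$ away from the optimum. They obtain a polylogarithmic gap by stochastic programming, for bandits with identical arms whose relaxation has a unique solution. These hypotheses concern the solution of the relaxation, and the constants depend on the instance.

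Two other lines of work are related to ours. In online allocation, where each request receives one decision and has no dynamics, rewards with a density bounded from below lead to small regret \cite{Lue,JMZ}, while gaps in their distribution harm re-solving \cite{BKK}. Our result is a counterpart for controlled components, with no assumption on the distribution of rewards. For a single POMDP, hypotheses on the sensor alone make planning quasipolynomial \cite{GMR,DJS}. Those hypotheses ask the sensor to be informative, whereas ours asks it to be noisy.

To our knowledge, no gap below $\sqrt M$ was known for a class of weakly coupled POMDPs with unrestricted transitions and rewards. Our contributions are the following.
\begin{enumerate}
\item For a generic POMDP with a regular sensor, we prove that a policy that is optimal for given resource prices cannot have a widely fluctuating consumption unless a change of prices makes it clearly suboptimal (Theorem~\ref{th:var}).
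\item Our main result (Theorem~\ref{th:main}) replaces \eqref{eq:CP}. For constraints of packing type, we give a bound $\zH$ and a feasible policy of value $\nuH$ such that
\[
\max\{\zIP,\vhis\}\le \zH
\qquad\text{and}\qquad
\zH-O(1+h\sqrt M)\le \nuH\le\vhis ,
\]
where $h$ is the resolution of the sensors. No non-degeneracy, uniqueness or homogeneity is assumed. With Gaussian noise, the loss does not grow with $M$ (Corollary~\ref{co:gauss}).
\item We prove that the dependence of this guarantee on $M$ and $h$ is optimal, and that its constant must grow exponentially with $T$ (Theorem~\ref{th:lower}).
\end{enumerate}

Section~\ref{sec:model} presents the model and the hypothesis on the sensors. Section~\ref{sec:pomdp} treats a single POMDP, and Section~\ref{sec:wc} the coupled problem. The proofs are in Appendices~\ref{app:model} to~\ref{app:lower}.

\section{Weakly coupled POMDP}\label{sec:model}

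\subsection{Background on POMDPs}

A POMDP has finite spaces $\X_S,\X_O,\X_A$ of states, observations and actions. The state $S_1$ has law $p(\cdot)$. In period $t\in[T]$, the \emph{sensor} $p(o|s)$ produces $O_t$ from $S_t$, and an action $A_t$ is chosen. Then $S_{t+1}$ is drawn from $p(\cdot|S_t,A_t)$ and the reward $r(S_t,A_t,S_{t+1})$ is earned. Decisions may use past observations and actions only. We normalize rewards to $[0,1]$.

A \emph{local policy from time $t$} chooses each $A_\tau$, $\tau\geq t$, as a function of $(O_t,\dots,O_\tau)$. A \emph{continuation at time $t$} chooses it as a function of $(O_{t+1},\dots,O_\tau)$, so its first action is fixed. A local policy $\pi$ is thus a family $(\pi_o)_{o\in\X_O}$ of continuations. A randomized local policy or continuation is a probability distribution over deterministic ones. If $S_t$ has prior law $\beta$, we write $\beta_o(s)\propto\beta(s)p(o|s)$ for its posterior law given $O_t=o$.

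\subsection{Problem definition}

We are given $M$ POMDPs, distinguished by a superscript $m$ and driven by independent randomness. They are linked by $q\geq1$ resources: in every period, almost surely,
\begin{equation}\label{eq:link}
\sum_{m=1}^M \bfD^m(A_t^m)\le\bfb ,
\end{equation}
where $\bfD^m:\X_A^m\to\R^q$ and $\bfb\in\R_+^q$. A history-dependent policy may use the observations and actions of all the components. It is \emph{feasible} if it satisfies \eqref{eq:link}. Given the joint history, the states of the components are independent, and each posterior is computed from the history of its own component, because the likelihood factorizes. The following assumption is in force throughout.

\begin{ass}\label{ass}
Each component has an \emph{idle} action that consumes nothing. All entries of the vectors $\bfD^m(a)$ lie in $\{0\}\cup[1,\bar D]$ for some $\bar D\geq1$.
\end{ass}

For nonnegative consumptions, the second sentence is only a choice of units. The maintenance, inventory and nurse assignment models of \cite{CP} have constraints of this form, as do bandits with an upper limit on the number of active arms.

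\subsection{Regular sensors and examples}

Our hypothesis says that the observation is a score, that nearby scores carry similar information, and that the distribution of the score has no hole.

\begin{defi}\label{def}
Let $c,h>0$. A sensor is \emph{$(c,h)$-regular} if, for some $h'\in(0,h]$, its observations can be labeled by distinct real numbers, with consecutive labels at most $h'$ apart, so that the following conditions hold.
\begin{enumerate}[label=(R\arabic*)]
\item We have $p(o|s)=\omega(o)e^{\ell_s(o)}$, where $\omega>0$ and the functions $\ell_s\in C^2(\R)$ satisfy $|\ell_s'|\le1$ and $\int_\R\max_s|\ell_s''(z)|\,dz\le1$.
\item For each $o\in\X_O$, either $\sum_{o'\geq o}p(o'|s)\le\frac c{h'}\,p(o|s)$ for all $s$, or $\sum_{o'\leq o}p(o'|s)\le\frac c{h'}\,p(o|s)$ for all $s$.
\end{enumerate}
\end{defi}

The constants $1$ in (R1) fix the unit of the score. In this unit, $h$ is the resolution and $1/c$ is a lower bound on a hazard rate. The definition involves neither transitions nor rewards. In the next examples, $c$ stays fixed as the resolution is refined.

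\begin{prop}\label{pr:examples}
\begin{enumerate}[label=(\roman*)]
\item Let $\Delta>0$, $|\mu_s|\le\Delta$ and $0<\zeta\le1$. The sensor $p(y|s)\propto e^{-(y-\mu_s)^2/2}$ on the grid $\zeta(\mathbb Z+\frac12)\cap[-\bar y,\bar y]$ is $(4\Delta e^{\Delta^2/2},\Delta\zeta)$-regular.
\item Let $k\geq1$ and $g_s\in C^2([0,1])$ with $|g_s'|,|g_s''|\le k$. The sensor $p(y|s)\propto e^{g_s(y)}$ on $\{0,\frac1n,\dots,1\}$ is $(4ke^k,2k/n)$-regular.
\end{enumerate}
\end{prop}

In a maintenance problem, $\mu_s$ is the mean score at wear level $s$, measured in standard deviations of the noise.

\section{A variance inequality for POMDPs}\label{sec:pomdp}

In this section we consider one component and charge it for the resources it uses. For $t\in[T]$ and prices $\lambda=(\lambda_t,\dots,\lambda_T)$ in the box $\Lambda_t=[0,T]^{q(T-t+1)}$, set
\[
\Pi_\lambda=\sum_{\tau=t}^T\big(r(S_\tau,A_\tau,S_{\tau+1})-\lambda_\tau\cdot\bfD(A_\tau)\big).
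\]
When $S_t$ has law $\beta$, let $J_t(\beta,\lambda)$ be the maximum of $\E\,\Pi_\lambda$ over local policies, and let $\hat J_t(\beta,\lambda)$ be its maximum over continuations. Both are convex in $\lambda$, and $J_t(\beta,\lambda)=\E\,\hat J_t(\beta_{O_t},\lambda)$. We use the constants
\[
L=2qT^2\bar D,\qquad C_0=2\cdot10^4,\qquad K=6400\,qT^3\bar D\,(1+C_0c^2)^T ,
\]
which we have not tried to optimize. Note that $L\le K$, and that $|\Pi_\lambda|\le L$ and $|\Pi_{\lambda'}-\Pi_\lambda|\le L/2$ for $\lambda,\lambda'\in\Lambda_t$.

\begin{theo}\label{th:var}
Suppose that the sensor is $(c,h)$-regular. Let $\lambda,\lambda'\in\Lambda_t$, and let $\pi$ be a deterministic local policy that attains $J_t(\beta,\lambda)$. Let $R=J_t(\beta,\lambda')-\E_\pi\Pi_{\lambda'}$ be its regret at the prices $\lambda'$. Then
\[
\Var_\pi\Big(\sum_{\tau=t}^T(\lambda_\tau-\lambda'_\tau)\cdot\bfD(A_\tau)\Big)\le KR+K^2h^2 .
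\]
\end{theo}

\paragraph{Probabilistic interpretation.}
Suppose that some observations lead $\pi$ to continuations that benefit more than others from the change of prices. The decision maker can then shift the observed score slightly, so as to use those continuations more often. The gain is of first order in the shift. The loss at the old prices is of second order, because $\pi$ is optimal and the value is convex in the belief. Fluctuations in consumption can therefore be turned into an improvement on $\pi$.

The shift also makes later observations follow a slightly wrong law. Controlling this effect costs the factor $(1+C_0c^2)^T$. The shift itself is a monotone transport, and our estimates on it are in the spirit of the one-dimensional inequalities of Bobkov and Houdr\'e \cite{BH} and Jourdain \cite{Jou}.

\section{Linear programming for weakly coupled POMDPs}\label{sec:wc}

\subsection{A relaxation with history-dependent local policies}

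Let $\bbeta=(\beta^m)_{m\in[M]}$ be laws for the states at time $t$. We define
\begin{equation}\label{eq:relax}
Z_t(\bbeta)=\max\Big\{\sum_{m=1}^M\sum_{\tau=t}^T\E\, r^m(S^m_\tau,A^m_\tau,S^m_{\tau+1})\ :\ \sum_{m=1}^M\E\,\bfD^m(A_\tau^m)\le\bfb\ \ \forall\tau\geq t\Big\},
\end{equation}
where each component follows its own randomized local policy. Let $\hat Z_t(\bbeta)$ be the same maximum over randomized continuations, and set $\zH=Z_1(p^1,\dots,p^M)$. This is the relaxation of \cite{Haw,AM}, applied to local histories. The value $\zIP$ of \cite{CP} is obtained from $\zH$ by allowing only deterministic policies in which $A_\tau^m$ is a function of $\tau$ and $O_\tau^m$.

\begin{prop}\label{pr:dual}
We have $\max\{\zIP,\vhis\}\le\zH$. Moreover,
\begin{equation}\label{eq:dual}
Z_t(\bbeta)=\min_{\lambda\in\Lambda_t}\Big\{\sum_{\tau=t}^T\lambda_\tau\cdot\bfb+\sum_{m=1}^MJ_t^m(\beta^m,\lambda)\Big\},
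\end{equation}
and the same formula holds with $\hat Z_t$ and $\hat J_t^m$.
\end{prop}

The value $\hat Z_t(\bbeta)$ is given by a linear program in sequence form \cite{KMS}. Let $\mathcal W^m_\tau$ be the set of words $w=(a_t,o_{t+1},\dots,o_\tau,a_\tau)$ of component $m$, and let $a(w)=a_\tau$. Let $P_w^m(s)$ be the probability of seeing $o_{t+1},\dots,o_\tau$ and reaching $S^m_\tau=s$, when $S^m_t$ has law $\beta^m$ and the actions of $w$ are imposed. The program is
\begin{subequations}\label{eq:LP}
\begin{alignat}{2}
\max_{x\geq0}\quad&\sum_{m,\tau}\sum_{w\in\mathcal W_\tau^m}x_w^m\sum_{s,s'}P^m_w(s)\,p^m(s'|s,a(w))\,r^m(s,a(w),s')\\
\text{s.t.}\quad&\sum_ax^m_a=1,\qquad\sum_ax^m_{woa}=x^m_w&&\forall m,\ \tau<T,\ w\in\mathcal W^m_\tau,\ o,\label{eq:flow}\\
&\sum_m\sum_{w\in\mathcal W_\tau^m}x_w^m\,\|P_w^m\|_1\,\bfD^m(a(w))\le\bfb&&\forall\tau\geq t.\label{eq:LPlink}
\end{alignat}
\end{subequations}
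The integral solutions $x^m$ of \eqref{eq:flow} are the deterministic continuations. Every nonnegative solution is a mixture of them: draw the first action from $(x^m_a)_a$, and the action after $wo$ from $(x^m_{woa}/x^m_w)_a$.

\subsection{Deducing a history-dependent policy}

We keep the re-solving scheme of \cite{CP}, also studied in \cite{GGY,BZ}, and apply it to \eqref{eq:LP}.

\begin{algorithm}[H]
\caption{Action of the policy $\delta^{\mathrm H}$ in period $t$}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the posterior law $\hat\beta^m_t$ of $S_t^m$ for each component $m$.
\STATE Find an optimal vertex $x$ of \eqref{eq:LP} for the laws $(\hat\beta_t^m)_m$.
\STATE If $x^m$ is integral, give component $m$ the action $a$ with $x_a^m=1$. Otherwise give it the idle action.
\end{algorithmic}
\end{algorithm}

The algorithm does not need to know $c$ or $h$. Program \eqref{eq:LP} has at most $T\sum_m(|\X_O^m||\X_A^m|)^T$ variables, so the running time is polynomial for a fixed horizon. Let $\nuH$ be the expected total reward of $\delta^{\mathrm H}$.

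\begin{theo}\label{th:main}
The policy $\delta^{\mathrm H}$ is feasible, so that $\nuH\le\vhis\le\zH$. If every sensor is $(c,h)$-regular, then, with $C=10^5$,
\begin{equation}\label{eq:main}
\zH-\nuH\le C\,q^2T^5\bar D\,(1+Cc^2)^T\,\big(1+h\sqrt M\big).
\end{equation}
For arbitrary sensors, $\zH-\nuH\le5\,q^2T^4\bar D\sqrt M$.
\end{theo}

The last statement recovers the known order $\sqrt M$, and the new result is \eqref{eq:main}. For the sensors of Proposition~\ref{pr:examples}(ii), recording each score on about $\frac12\log_2M$ bits makes the total loss bounded in $M$.

The proof turns Theorem~\ref{th:var} into a bound on the variance of the dual function in terms of its excess over the minimum. In statistical learning this is called a Bernstein condition, and it is known to give fast rates \cite{BM,EGM}. Here it follows from the sensors alone, even when the dual has many minimizers.

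Since \eqref{eq:main} does not involve the number of observations, it extends to real-valued scores. In that setting policies are measurable, and $\vhis$ and $\zH$ are defined as suprema.

\begin{coro}\label{co:gauss}
Suppose that $O_t^m$ equals $\mu^m_{S^m_t}$ plus an independent standard Gaussian variable, with $|\mu^m_s|\le\Delta$. Round the scores to a suitable grid of size polynomial in $M,T,q,\bar D$ and $1+\Delta$, and run Algorithm~\ref{alg} with the sensors of Proposition~\ref{pr:examples}(i). This policy is feasible, and its value $\nu$ satisfies
\[
\vhis-\nu\le\zH-\nu\le C'q^2T^5\bar D\,e^{C'\Delta^2T}
\]
for an absolute constant $C'$.
\end{coro}

\begin{rem}
The number of states is unrestricted, so a clean reading can be included in the state. Corollary~\ref{co:gauss} therefore covers any finite sensor whose output is coded in $[-\Delta,\Delta]$ and then corrupted by standard Gaussian noise.
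\end{rem}

\subsection{Strength of the guarantee}

\begin{theo}\label{th:lower}
For every even $M$ there are instances with identical components and $q=\bar D=1$ that have the following properties.
\begin{enumerate}[label=(\roman*)]
\item For any $h\in(0,1]$, with $T=1$ and a $(4\sqrt e,h)$-regular sensor,
\[\zH-\vhis\geq\zIP-\vhis\geq h\sqrt M/20 .\]
\item For any $T$ and $\Delta>0$, with the Gaussian sensors of Corollary~\ref{co:gauss},
\[\zH-\vhis\geq\tfrac1{192}\min\big\{\sqrt M,\ \Delta\sqrt T\,e^{\Delta^2T/2}\big\}.\]
\item With $T=2$ and a fixed regular sensor, $\zH-\zIP\geq c_1M$ for an absolute constant $c_1>0$.
\end{enumerate}
\end{theo}

By (i), no feasible policy can satisfy the first inequality of \eqref{eq:CP} on all instances, and the term $h\sqrt M$ in \eqref{eq:main} is necessary. By (ii), the constant term is necessary too, and the exponent $\Delta^2T$ in Corollary~\ref{co:gauss} has the right order. By (iii), our lower bound on the value of the policy can exceed the one claimed in \eqref{eq:CP} by an amount linear in $M$. Parts (i) and (ii) concern the distance to the relaxations. They do not rule out policies that are closer to $\vhis$.

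\section{Conclusion}

With smooth noise and fine resolution, enforcing the resource constraints almost surely rather than on average costs an amount that does not grow with the number of components. Plain re-solving attains this guarantee for all transitions and rewards.

The result has limits. For a fixed finite sensor the loss remains of order $\sqrt M$, with a coefficient proportional to the resolution. The constants are too large to serve as numerical certificates, and the linear program grows exponentially with the horizon. It would be useful to find conditions on the transitions under which both the loss and the running time are polynomial in $T$, and to treat constraints without an idle action.

\begin{thebibliography}{99}\small
\bibitem{AM} D. Adelman and A. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. \emph{Operations Research} 56, 2008.
\bibitem{BM} P. Bartlett and S. Mendelson. Empirical minimization. \emph{Probability Theory and Related Fields} 135, 2006.
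\bibitem{BKK} O. Besbes, Y. Kanoria and A. Kumar. Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.
\bibitem{BK} A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning} 35, 1999.
\bibitem{BH} S. Bobkov and C. Houdr\'e. Isoperimetric constants for product probability measures. \emph{Annals of Probability} 25, 1997.
\bibitem{BS} D. Brown and J. Smith. Index policies and performance bounds for dynamic selection problems. \emph{Management Science} 66, 2020.
\bibitem{BZ} D. Brown and J. Zhang. Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. \emph{Operations Research}, published online 2023.
\bibitem{CP} V. Cohen and A. Parmentier. Integer programming for weakly coupled stochastic dynamic programs with partial information. arXiv preprint, December 2020.
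\bibitem{DJS} O. Dobson, V. Jog and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.
\bibitem{EGM} T. van Erven, P. Gr\"unwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research} 16, 2015.
\bibitem{GGY} N. Gast, B. Gaujal and C. Yan. Reoptimization nearly solves weakly coupled Markov decision processes. arXiv:2211.01961.
\bibitem{GMR} N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
\bibitem{Haw} J. Hawkins. \emph{A Lagrangian decomposition approach to weakly coupled dynamic optimization problems and its applications}. PhD thesis, MIT, 2003.
\bibitem{JMZ} J. Jiang, W. Ma and J. Zhang. Degeneracy is OK: logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996.
\bibitem{Jou} B. Jourdain. Equivalence of the Poincar\'e inequality with a transport-chi-square inequality in dimension one. \emph{Electronic Communications in Probability} 17, 2012.
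\bibitem{KMS} D. Koller, N. Megiddo and B. von Stengel. Efficient computation of equilibria for extensive two-person games. \emph{Games and Economic Behavior} 14, 1996.
\bibitem{Lue} G. Lueker. Average-case analysis of off-line and on-line knapsack problems. \emph{Journal of Algorithms} 29, 1998.
\bibitem{PG} M. S. Parizi and A. Ghate. Weakly coupled Markov decision processes with imperfect information. \emph{Winter Simulation Conference}, 2019.
\bibitem{YWY} C. Yan, W. Wang and L. Ying. Achieving $\tilde{\mathcal O}(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.
\bibitem{Zha} J. Zhang. Leveraging nondegeneracy in dynamic resource allocation. Preprint, 2024.
\bibitem{ZF} X. Zhang and P. Frazier. Restless bandits with many arms: beating the central limit theorem. arXiv:2107.11911.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:model}}\label{app:model}

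\begin{proof}[Proof of Proposition~\ref{pr:examples}]
(i) Label $y$ by $o=\Delta y$ and take $h'=\Delta\zeta$. Condition (R1) holds with $\omega=e^{-y^2/2}$ and affine functions $\ell_s$ of slope $\mu_s/\Delta$. For $y>0$,
\[
\sum_{y'\geq y}\frac{p(y'|s)}{p(y|s)}\le\sum_{j\geq0}e^{\Delta j\zeta-j^2\zeta^2/2}
=e^{\Delta^2/2}\sum_{j\geq0}e^{-(j\zeta-\Delta)^2/2}
\le e^{\Delta^2/2}\Big(1+\frac{\sqrt{2\pi}}\zeta\Big)\le\frac{4e^{\Delta^2/2}}\zeta .
\]
For $y<0$ the same bound holds for the lower tail. This proves (R2).

(ii) Label $y$ by $o=2ky$ and take $h'=2k/n$. On $[0,2k]$, let $\ell_s(o)$ be $g_s(o/2k)$ plus the normalizing constant. Then $|\ell_s'|\le1/2$ and $|\ell_s''|\le1/(4k)$. Extend $\ell_s''$ linearly to zero over a unit interval on each side, and by zero beyond. This gives $|\ell_s'|\le5/8$ and $\int\max_s|\ell_s''|\le3/4$, hence (R1). Each tail is at most $(n+1)e^kp(y|s)\le2ne^kp(y|s)$, hence (R2).
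\end{proof}

\section{Proofs of Section~\ref{sec:pomdp}}\label{app:pomdp}

Fix a $(c,h)$-regular sensor and a prior $\beta$, and let $O$ be the resulting observation. By (R1), every observation has positive probability. For $u\in(0,1)$, let $Q(u)=\min\{o\in\X_O:\PP(O\le o)\geq u\}$ and $\logit u=\log\frac u{1-u}$.

\begin{lem}\label{le:quantile}
For all $u,v\in(0,1)$, we have $|Q(u)-Q(v)|\le c\,|\logit u-\logit v|+h$.
\end{lem}

\begin{proof}
Let $o_1<\dots<o_n$ be the observations, $p_j=\PP(O=o_j)$ and $F_j=p_1+\dots+p_j$. Average (R2) over $\beta$ and use $-\log(1-x)\geq x$. For $1<j<n$ this gives
\[
\logit F_j-\logit F_{j-1}\geq\frac{p_j}{F_j}+\frac{p_j}{1-F_{j-1}}\geq\frac{h'}c .
\]
If $Q(u)=o_i$ and $Q(v)=o_j$ with $i<j$, then $u\le F_i$ and $v>F_{j-1}$. Hence $c(\logit v-\logit u)\geq(j-i-1)h'\geq o_j-o_i-h$.
\end{proof}

The next lemma bounds the cost of acting on the wrong score.

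\begin{lem}\label{le:curv}
Let $(\alpha_o)_{o\in\X_O}$ be vectors in $[-L,L]^{\X_S}$ such that $\langle\beta_x,\alpha_x\rangle\geq\langle\beta_x,\alpha_y\rangle$ for all $x,y\in\X_O$. There is a nonnegative measure $\chi$ on $\R$, of mass at most $10L$, such that for all $x,y\in\X_O$,
\[
\langle\beta_x,\alpha_x-\alpha_y\rangle\le\int|x-z|\,\big(\mathbf 1_{\{y\le z<x\}}+\mathbf 1_{\{x<z\le y\}}\big)\,\chi(dz).
\]
\end{lem}

\begin{proof}
Define $\beta_z(s)\propto\beta(s)e^{\ell_s(z)}$ for every real $z$. Set $g(z)=\langle\beta_z,\ell'(z)\rangle$ and $I(z)=\langle\beta_z,(\ell'(z)-g(z))^2\rangle$, so that $|g|\le1$ and $I\le1$. Differentiating in $z$, with products taken coordinatewise,
\[
\beta_z'=\beta_z(\ell'-g),\qquad g'=I+\langle\beta_z,\ell''\rangle,\qquad\beta_z''=\beta_z\big((\ell'-g)^2+\ell''-g'\big).
\]
The first identity gives $\|\beta_z'\|_1\le1$. The second gives $\int I\le3$. The third gives $\|\beta_z''\|_1\le2I+2\max_s|\ell_s''|$, and thus $\int\|\beta_z''\|_1\,dz\le8$.

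Choose $\Theta$ with $\Theta''(z)=L\|\beta_z''\|_1$. Each function $\Psi_y(z)=\langle\beta_z,\alpha_y\rangle+\Theta(z)$ is convex, and so is $\Psi=\max_{y\in\X_O}\Psi_y$. Let $\chi$ be the second derivative of $\Psi$, as a measure. The one-sided derivatives $\Psi'_\pm$ are within $L$ of $\Theta'$, so $\chi(\R)\le2L+8L$.

By hypothesis $\Psi(y)=\Psi_y(y)$ for every $y\in\X_O$. Hence $\Psi'_-(y)\le\Psi_y'(y)\le\Psi'_+(y)$, and
\[
\langle\beta_x,\alpha_x-\alpha_y\rangle=\Psi(x)-\Psi_y(x)\le\Psi(x)-\Psi(y)-\Psi_y'(y)(x-y).
\]
If $x>y$, replacing $\Psi_y'(y)$ by $\Psi'_-(y)$ bounds the right-hand side by $\int_{[y,x)}(x-z)\chi(dz)$. If $x<y$, replacing it by $\Psi'_+(y)$ gives the bound $\int_{(x,y]}(z-x)\chi(dz)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:var}]
Let $f=\Pi_{\lambda'}-\Pi_\lambda$ be the variable whose variance we must bound. It depends only on the actions, and $|f|\le L/2$. If $h>1/2$, then $\Var f\le L^2/4\le K^2h^2$. We now assume $h\le1/2$ and set
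\[
\kappa=\frac1{80(1+c)L}.
\]
Write $O=O_t$. Let $\alpha_o(s)$ and $\phi_o(s)$ be the expectations of $\Pi_\lambda$ and $f$ when $S_t=s$ and the continuation $\pi_o$ is used. Define
\[
W_o=\langle\beta_o,\phi_o\rangle,\qquad\sigma_o^2=\Var_\pi(f\mid O=o),\qquad\theta^2=\Var W_O,\qquad\bar\sigma^2=\E\,\sigma_O^2 .
\]
Then $\Var_\pi f=\theta^2+\bar\sigma^2$. Since $\pi$ is optimal and every observation has positive probability, the vectors $\alpha_o$ satisfy the hypothesis of Lemma~\ref{le:curv}.

\medskip\noindent\emph{Step 1: shifting the score.}
Let $w(v)=W_{Q(v)}-\E W_O$ for $v\in(0,1)$. Then $\int w=0$, $\int w^2=\theta^2$ and $\kappa|w|\le1/2$. Define
\[
G(v)=v+\kappa\int_0^vw,\qquad w_-(v)=\frac1v\int_0^vw,\qquad w_+(v)=\frac1{1-v}\int_v^1w,\qquad\psi=w_--w_+ .
\]
The map $G$ is an increasing bijection of $(0,1)$. It satisfies $G=v(1+\kappa w_-)$ and $1-G=(1-v)(1+\kappa w_+)$. Consequently,
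\begin{equation}\label{eq:G}
G(v)-v=\kappa v(1-v)\psi(v),\qquad|\logit G(v)-\logit v|\le2\kappa|\psi(v)| .
\end{equation}
We also have
\begin{equation}\label{eq:psi}
|\psi|\le L,\qquad v(1-v)\psi(v)^2\le\theta^2,\qquad\|\psi\|_{L^2(0,1)}\le4\theta .
\end{equation}
The first bound holds because $W$ takes its values in an interval of length $L$. The second is the Cauchy--Schwarz inequality for $v(1-v)\psi(v)=\int w\,(\mathbf 1_{(0,v)}-v)$. The third follows from Hardy's inequality, which states that $\|w_\pm\|_{L^2}\le2\|w\|_{L^2}$.

Consider the following randomized policy. After seeing $O$, draw $U$ uniformly in $\{u:Q(u)=O\}$. Set $V=G^{-1}(U)$ and $\tilde O=Q(V)$, and follow $\pi_{\tilde O}$. The variable $U$ is uniform on $(0,1)$, so $V$ has density $1+\kappa w\le3/2$, and $\E W_{\tilde O}-\E W_O=\kappa\theta^2$. Given $(O,\tilde O)$, the state $S_t$ has law $\beta_O$. At the prices $\lambda'$ this policy thus earns $\E\langle\beta_O,\alpha_{\tilde O}+\phi_{\tilde O}\rangle$, while $\pi$ earns $\E\langle\beta_O,\alpha_O\rangle+\E W_O$. The difference is at most $R$, that is,
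\begin{equation}\label{eq:three}
\kappa\theta^2\le R+\E\langle\beta_O,\alpha_O-\alpha_{\tilde O}\rangle+\E\langle\beta_{\tilde O}-\beta_O,\phi_{\tilde O}\rangle .
\end{equation}

\medskip\noindent\emph{Step 2: the first expectation in \eqref{eq:three}.}
Fix $z\in\R$ and let $v=\PP(O\le z)$. The event $\{\tilde O\le z<O\}$ is empty if $v\in\{0,1\}$. Otherwise it equals $\{v<U\le G(v)\}$. On this event, Lemma~\ref{le:quantile} and \eqref{eq:G} give $O-z\le Q(U)-Q(v)\le2c\kappa|\psi(v)|+h$. By \eqref{eq:G} and \eqref{eq:psi},
\[
\E\big[|O-z|\,\mathbf 1_{\{\tilde O\le z<O\}}\big]\le\kappa v(1-v)|\psi(v)|\,\big(2c\kappa|\psi(v)|+h\big)\le2c\kappa^2\theta^2+\tfrac12\kappa\theta h .
\]
For the event $\{O<z\le\tilde O\}$, take $v=\PP(O<z)$. The event is empty or equals $\{G(v)<U\le v\}$. On it, $z-O\le\lim_{u\downarrow v}Q(u)-Q(U)$, so the same bound holds. Lemma~\ref{le:curv} and the choice of $\kappa$ now give
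\begin{equation}\label{eq:loss}
\E\langle\beta_O,\alpha_O-\alpha_{\tilde O}\rangle\le10L\,(4c\kappa^2\theta^2+\kappa\theta h)\le\tfrac12\kappa\theta^2+10L\kappa\theta h .
\end{equation}

\medskip\noindent\emph{Step 3: the second expectation in \eqref{eq:three}.}
By Lemma~\ref{le:quantile}, \eqref{eq:G} and \eqref{eq:psi},
\[|O-\tilde O|\le2c\kappa|\psi(V)|+h\le0.6 .\]
By (R1), $|\log(\beta_x(s)/\beta_y(s))|\le2|x-y|$ on the support of $\beta$. Since $e^{2d}-1\le4d$ for $0\le d\le0.6$, we obtain for $|x-y|\le0.6$
\[
|\langle\beta_y-\beta_x,\phi_y\rangle|=\Big|\sum_s(\beta_y(s)-\beta_x(s))(\phi_y(s)-W_y)\Big|\le4|x-y|\sum_s\beta_y(s)|\phi_y(s)-W_y|\le4|x-y|\,\sigma_y .
\]
The last step uses $\phi_y(S_t)=\E_\pi[f\mid S_t,O=y]$. The bound on the density of $V$, the Cauchy--Schwarz inequality and \eqref{eq:psi} yield
\begin{equation}\label{eq:drift}
\E\langle\beta_{\tilde O}-\beta_O,\phi_{\tilde O}\rangle\le6\int_0^1\big(2c\kappa|\psi(v)|+h\big)\sigma_{Q(v)}\,dv\le48c\kappa\theta\bar\sigma+6h\bar\sigma .
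\end{equation}

\medskip\noindent\emph{Step 4: induction on time.}
Inserting \eqref{eq:loss} and \eqref{eq:drift} in \eqref{eq:three} gives
\[
\theta^2\le2R/\kappa+20Lh\theta+96c\bar\sigma\theta+12h\bar\sigma/\kappa .
\]
Apply $a\theta\le\theta^2/4+a^2$ to the two middle terms, and rearrange:
\[
\theta^2\le4R/\kappa+800L^2h^2+C_0c^2\bar\sigma^2+24h\bar\sigma/\kappa .
\]
We have $800L^2\le\kappa^{-2}$ and $24h\bar\sigma/\kappa\le\bar\sigma^2/T+144Th^2/\kappa^2$. With $\rho=1+C_0c^2+1/T$, it follows that
\begin{equation}\label{eq:rec}
\Var_\pi f\le\frac{4R}\kappa+\frac{145Th^2}{\kappa^2}+\rho\,\bar\sigma^2 .
\end{equation}

If $t=T$, then $\bar\sigma=0$. If $t<T$, condition on $O=o$. The action $A_t$ is then fixed, and the rest of $\pi_o$ is a local policy from time $t+1$. It is optimal at the prices $\lambda$ for the conditional law of $S_{t+1}$. The variance that the theorem associates with it is $\sigma_o^2$. Let $R_o$ be its regret at the prices $\lambda'$. We have $\E R_O\le R$, because one may keep the first action of $\pi$ and act optimally for $\lambda'$ afterwards. Backward induction on \eqref{eq:rec} therefore gives
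\[
\Var_\pi f\le\Big(\sum_{j=0}^{T-t}\rho^j\Big)\Big(\frac{4R}\kappa+\frac{145Th^2}{\kappa^2}\Big).
\]
The sum is at most $eT(1+C_0c^2)^{T-1}$. Since $145e<400$, the right-hand side is at most $K_0R+K_0^2h^2$ with $K_0=20T(1+C_0c^2)^{T-1}/\kappa$. Finally, $1+c\le2(1+C_0c^2)$ gives $K_0\le K$.
\end{proof}

\section{Proofs of Section~\ref{sec:wc}}\label{app:wc}

\begin{proof}[Proof of Proposition~\ref{pr:dual}]
The inequality $\zIP\le\zH$ holds by restriction. Now take a feasible joint policy, and generate the transitions and observations of each component from its own independent seed. Once the seeds of the other components and of the policy are fixed, the joint policy acts on component $m$ as a deterministic local policy. The trajectory of $m$ thus has the law given by a randomized local policy. Taking expectations in \eqref{eq:link} shows that these local policies are feasible in \eqref{eq:relax}. Hence $\vhis\le\zH$.

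Problem \eqref{eq:relax} is a linear program in the weights of the deterministic local policies, and idling makes it feasible. Duality gives \eqref{eq:dual} with a minimum over all $\lambda\geq0$. Suppose that a price $\lambda_{\tau,i}$ is at least $T$. An action that uses resource $i$ in period $\tau$ then costs at least $T$, so idling from $\tau$ on is at least as good. Thus $J_t^m$ is constant in $\lambda_{\tau,i}$ on $[T,\infty)$. As $\bfb\geq0$, the minimum is attained in $\Lambda_t$. The same argument applies to continuations.
\end{proof}

The next lemma controls the minimum of a random convex function with no logarithmic loss. Its proof shrinks the domain toward the minimizer, as Blum and Kalai \cite{BK} do for universal portfolios.

\begin{lem}\label{le:convex}
Let $\Lambda\subset\R^n$ be a compact convex set with nonempty interior. Let $F$ be a random continuous convex function on $\Lambda$ with finitely many realizations, and let $\bar F=\E F$. Suppose that, for some $\eta>0$ and $a\geq0$,
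\[\E\, e^{-\eta F(\lambda)}\le e^{a-\eta\bar F(\lambda)/2}\qquad\forall\lambda\in\Lambda .\]
Then $\E\min_\Lambda F\geq-2(a+n\log2)/\eta$.
\end{lem}

\begin{proof}
Let $N=\int_\Lambda e^{-\eta\bar F/2}$. By Jensen's inequality and the hypothesis, $\E\log\int_\Lambda e^{-\eta F}\le a+\log N$. Let $\hat\lambda$ minimize $F$. By convexity,
\[
\int_\Lambda e^{-\eta F}\geq2^{-n}\int_\Lambda e^{-\eta F((\hat\lambda+\lambda)/2)}\,d\lambda\geq2^{-n}e^{-\eta F(\hat\lambda)/2}\int_\Lambda e^{-\eta F/2}.
\]
Jensen's inequality for the probability density $e^{-\eta\bar F/2}/N$ gives
\[
\log\int_\Lambda e^{-\eta F/2}\geq\log N-\frac\eta{2N}\int_\Lambda(F-\bar F)\,e^{-\eta\bar F/2},
\]
and the last term has mean zero. Combining the three inequalities gives $a\geq-n\log2-\frac\eta2\,\E F(\hat\lambda)$.
\end{proof}

We can now bound the decrease of the relaxation when one round of observations is revealed.

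\begin{lem}\label{le:step}
Let the states $S_t^m$ be independent with laws $\beta^m$, and let $\hat\bbeta$ be the vector of their posteriors given the observations of period $t$. Then $Z_t(\bbeta)-\E\hat Z_t(\hat\bbeta)\le2qTL\sqrt M$. If the sensors are $(c,h)$-regular, then also
\[Z_t(\bbeta)-\E\hat Z_t(\hat\bbeta)\le12\,qTK\,(1+h\sqrt M).\]
\end{lem}

\begin{proof}
Let $\Phi(\lambda)=\sum_\tau\lambda_\tau\cdot\bfb+\sum_m\hat J_t^m(\hat\beta^m,\lambda)$. By Proposition~\ref{pr:dual}, $\hat Z_t(\hat\bbeta)=\min\Phi$ and $Z_t(\bbeta)=\min\E\Phi$, both over $\Lambda_t$. Let $\lambda^*$ minimize $\E\Phi$, and set $F=\Phi-\Phi(\lambda^*)$. Then $\bar F\geq0$, and the quantity to bound is $-\E\min F$.

Fix $\lambda\in\Lambda_t$. The variables $\xi_m=\hat J^m_t(\hat\beta^m,\lambda)-\hat J^m_t(\hat\beta^m,\lambda^*)$ are independent, and $|\xi_m|\le L/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have for $0<\eta\le1/L$
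\begin{equation}\label{eq:mgf}
\log\E\,e^{-\eta F(\lambda)}\le-\eta\bar F(\lambda)+\eta^2\sum_m\Var\xi_m .
\end{equation}
For arbitrary sensors, use $\Var\xi_m\le L^2/4$ and $\eta=1/(L\sqrt M)$. Lemma~\ref{le:convex} applies with $a=1/4$ and $n\le qT$, and gives the first bound.

Now let the sensors be regular. Take an optimal solution of \eqref{eq:relax}, and let $\mathbf d_\tau\le\bfb$ be its expected total consumption in period $\tau$. By complementary slackness, $\lambda^*_\tau\cdot(\bfb-\mathbf d_\tau)=0$, and every deterministic policy $\pi$ used for component $m$ attains $J^m_t(\beta^m,\lambda^*)$. Let $R^m(\pi)$ be the regret of such a policy at the prices $\lambda$. We can write
\[\xi_m=\E_\pi[\Pi_\lambda-\Pi_{\lambda^*}\mid O_t^m]+\varrho,\]
where $\varrho$ is the regret conditionally on $O^m_t$. Thus $0\le\varrho\le L$ and $\E\varrho=R^m(\pi)$. Theorem~\ref{th:var} gives
\[
\Var\xi_m\le2\Var_\pi(\Pi_\lambda-\Pi_{\lambda^*})+2LR^m(\pi)\le4KR^m(\pi)+2K^2h^2 .
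\]
Let $\bar R^m$ be the average of $R^m(\pi)$ under the weights of the optimal solution. Then
\begin{align*}
\sum_m\bar R^m&=\sum_m\big(J_t^m(\beta^m,\lambda)-J_t^m(\beta^m,\lambda^*)\big)+\sum_\tau(\lambda_\tau-\lambda_\tau^*)\cdot\mathbf d_\tau\\
&=\bar F(\lambda)-\sum_\tau\lambda_\tau\cdot(\bfb-\mathbf d_\tau)\le\bar F(\lambda).
\end{align*}
Hence $\sum_m\Var\xi_m\le4K\bar F(\lambda)+2MK^2h^2$. Choose $1/\eta=K(8+h\sqrt M)$. By \eqref{eq:mgf}, Lemma~\ref{le:convex} applies with $a=2\eta^2MK^2h^2$. It gives
\[
-\E\min F\le4Kh\sqrt M+2(\log2)\,qTK(8+h\sqrt M)\le12\,qTK(1+h\sqrt M).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Constraints \eqref{eq:flow} and $x\geq0$ define a product of $M$ polytopes with integral vertices, and \eqref{eq:LPlink} adds at most $qT$ inequalities. A vertex $x$ of \eqref{eq:LP} therefore lies in a face of the product of dimension at most $qT$. Such a face is a product of faces, so at most $qT$ of the vectors $x^m$ are not integral.

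Replace these vectors by the continuation that always idles. Consumptions are nonnegative, so the new solution is feasible. Its value is at least $\hat Z_t(\hat\bbeta_t)-qT^2$. Its first actions are deterministic, and they are the actions of Algorithm~\ref{alg}. Constraint \eqref{eq:LPlink} for $\tau=t$ then says that they satisfy \eqref{eq:link}. This proves feasibility.

Let $\bbeta_{t+1}$ be the laws of the next states given the history and these actions. Let $\bar r_t$ be the conditional expected reward of period $t$. The remainder of the new solution is feasible for $Z_{t+1}(\bbeta_{t+1})$. With $Z_{T+1}=0$, we get
\[
\bar r_t+Z_{t+1}(\bbeta_{t+1})\geq\hat Z_t(\hat\bbeta_t)-qT^2 .
\]
Let $\Gamma$ be either bound of Lemma~\ref{le:step}. Applying that lemma conditionally on the history before period $t$ gives $\E\hat Z_t(\hat\bbeta_t)\geq\E Z_t(\bbeta_t)-\Gamma$. Summing over $t$, we obtain
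\[\zH-\nuH\le T\Gamma+qT^3 .\]
For arbitrary sensors this is at most $5q^2T^4\bar D\sqrt M$. For regular sensors it is at most $13qT^2K(1+h\sqrt M)$, which implies \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:gauss}]
The proof of $\vhis\le\zH$ is unchanged. Take the grid of Proposition~\ref{pr:examples}(i), with $\bar y\geq\Delta$ a multiple of $\zeta$. Add to the grid observation an independent variable uniform on $(-\zeta/2,\zeta/2)$. This does not change the information it carries, and rounding recovers it.

Before normalization, the density of this perturbed observation is a step function. Its $L^1$ distance to the Gaussian density is at most $\varepsilon=\zeta+2e^{-(\bar y-\Delta)^2/2}$. Normalizing at most doubles the distance, so the two laws are within $\varepsilon$ in total variation. A grid of the announced size achieves both $\varepsilon\le1/(2LM^2T^2)$ and $\Delta\zeta\sqrt M\le1$.

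Let $\zH^{\mathrm g}$ and $\nuH^{\mathrm g}$ be the values in the grid model. Every sequence of grid observations is possible in that model, so the rounding policy is always defined and feasible. Coupling the $MT$ observations gives $\nu\geq\nuH^{\mathrm g}-M^2T^2\varepsilon\geq\nuH^{\mathrm g}-1$.

Coupling the $T$ observations of one component shows that $J_1^m(p^m,\lambda)$ differs by at most $2LT\varepsilon$ between the two models, for each $\lambda\in\Lambda_1$. Weak duality in the Gaussian model, at the optimal prices of the grid model, then gives $\zH\le\zH^{\mathrm g}+1$.

It remains to apply \eqref{eq:main} to the grid model, with $c=4\Delta e^{\Delta^2/2}$ and $h\sqrt M\le1$, and to note that $1+16C\Delta^2e^{\Delta^2}\le e^{(16C+1)\Delta^2}$.
\end{proof}

\section{Examples where $\zIP>\vhis$ or $\zH>\vhis$}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The state of a component consists of a clock and a uniform hidden sign that never changes. The actions are $0$ and $1$, with $D(a)=a$ and capacity $M/2$. They do not affect the state. The reward is $1$ if action $1$ is taken in period $T$ on a component of sign $+$, and $0$ otherwise. The sensor is Gaussian with means $\pm\Delta$ according to the sign, either on the real line or on the symmetric grid of Proposition~\ref{pr:examples}(i).

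Given the scores $y_1^m,\dots,y_T^m$, the sign of component $m$ is $+$ with probability $\frac12+Y_m$, where
\[Y_m=\tfrac12\tanh\Big(\Delta\sum_{t=1}^Ty^m_t\Big).\]
The $Y_m$ are independent and symmetric. An optimal policy selects the $M/2$ largest of them, so $\vhis$ equals $M/4$ plus the expected sum of these. Consider also the local policy that acts in period $T$ when $Y_m>0$, with a fair coin if $Y_m=0$. It is feasible in \eqref{eq:relax}, and its total value is
\[z=M/4+M\,\E Y_1^+\le\zH .\]

In cases (i) and (ii), $Y_m\neq0$ almost surely. Let $N=\big|\#\{m:Y_m>0\}-M/2\big|$. Then $2N$ is the absolute value of a sum of $M$ independent fair signs. Its second moment is $M$ and its fourth moment is at most $3M^2$, so H\"older's inequality gives $\E N\geq\sqrt{M/12}\geq\sqrt M/4$. The difference between $\sum_mY_m^+$ and the sum of the $M/2$ largest $Y_m$ is a sum of $N$ of the terms $|Y_m|$. For every $u>0$ it is therefore at least $u\,(N-\#\{m:|Y_m|<u\})$. Hence
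\begin{equation}\label{eq:lower}
z-\vhis\geq u\Big(\frac{\sqrt M}4-M\,\PP(|Y_1|<u)\Big).
\end{equation}

(i) Take $T=1$, $\Delta=1$ and a grid of step $\zeta=h$. The local policy above is deterministic and memoryless, so $z\le\zIP$. We always have $|Y_1|\geq\frac12\tanh(h/2)\geq h/5$. Apply \eqref{eq:lower} with $u=h/5$.

(ii) Let $B=\Delta\sqrt T\,e^{\Delta^2T/2}$. The sum of the scores has density
\[x\mapsto(2\pi T)^{-1/2}\,e^{-x^2/(2T)}\,e^{-\Delta^2T/2}\cosh(\Delta x).\]
For $u\le1/4$, the event $|Y_1|<u$ forces $\Delta|x|<\operatorname{artanh}(2u)\le2.2u$ and $\cosh(\Delta x)\le2/\sqrt3$. Thus $\PP(|Y_1|<u)\le3u/B$. With $u=\min\{1/4,\,B/(24\sqrt M)\}$, inequality \eqref{eq:lower} gives
\[z-\vhis\geq u\sqrt M/8=\min\{\sqrt M/32,\ B/192\}.\]

(iii) Take $T=2$, $\Delta=1$ and the grid $\{\pm\frac12,\pm\frac32\}$. Let $Y'=\E[Y_1\mid y_2^1]$. A memoryless local policy earns at most $\frac12\PP(A_2=1)+\E(Y')^+$, so $\zIP\le M/4+M\,\E(Y')^+$. Given $y^1_2=\frac12$, the variable $Y_1$ takes both signs with positive probability. Jensen's inequality is therefore strict, and $c_1=\E Y_1^+-\E(Y')^+$ is positive.
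\end{proof}

\end{document}
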